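# Reliable Benson Efficient Solutions of Uncertain Quasiconvex Vector Optimization Problems with Dependent Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study whether a decision taken before the scenario is known can be Benson efficient in the scenario that occurs. The problem has $m$ continuous quasiconvex objectives on a compact convex subset of $\mathbb R^n$ and compact scenario sets. Efficiency is taken with respect to a free disposal set contained in a strictly positive translate of the nonnegative orthant. First, we construct a decision that depends only on the marginal laws of the objectives. Then, we prove that under every joint law it fails to be efficient with probability at most $(2n-1)^2\Lambda/m$. Here $\Lambda$ measures the correlation of the objectives and equals one under pairwise independence. Under mutual independence, the failure probability decays exponentially in $m/n$. Finally, we show that the order $\min\{1,n^2\Lambda/m\}$ is optimal, even for convex objectives and a known joint law. In the worst case, a fixed reliability level thus requires of the order of $n^2$ pairwise independent objectives, against $n\log n$ mutually independent ones.

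**Keywords** Uncertain vector optimization · Benson efficient solution · Free disposal set · Dependent objectives · Distribution-free bound · Isotropic position

**Mathematics Subject Classification** 90C29 · 90C15 · 90C17 · 52A22

## 1 Introduction

In an uncertain vector optimization problem, the set of efficient solutions changes with the scenario. A decision is called flimsily robust if it is efficient in some scenario, and highly robust if it is efficient in all of them [15]. The first property gives little protection, while solutions with the second often do not exist. When the scenarios carry a probability law, an intermediate requirement is efficiency with high probability; see [4] for stochastic solution concepts.

Recently, Anh, Thuy and Zhao [1] introduced robust Benson efficient solutions that involve a free disposal set and are attached to a given scenario. They studied optimality conditions, semicontinuity and well-posedness for these solutions. Their motivation [1, Remark 3.1] is that a decision should be justified by a scenario that is likely to occur. However, when many objectives are uncertain, no single scenario need be likely. This leads to the following question.

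*Is there one decision that is Benson efficient in the realized scenario with high probability, and how much must be known about the joint law of the objectives in order to choose it?*

Let us review the closest results. For convex preferences on a compact convex subset of $\mathbb R^n$, Greenberg [11] found a decision that no competitor defeats by a majority larger than $n/(n+1)$. This controls each competitor separately, whereas our competitor may depend on the scenario.

More is known when the objectives are the distances to $m$ random points, so that the efficient set is their convex hull. For $m=n+1$ independent points, the selection theorems of Bárány [3], Gromov [12] and Karasev [17] give a point that is covered with a positive probability depending only on $n$. For identically distributed points, the sharp constant is due to Norin, as reported in [2, Sect. 7]; it is exponentially small by [6]. For larger independent and identically distributed samples, a bound of Hayakawa, Lyons and Oberhauser [13], applied at a centerpoint, gives probability $1/2$ with $(3n+1)(n+1)$ points. Fox et al. [10] obtained overlap theorems in fixed dimension for dependent samples generated by expanders. We know of no earlier guarantee that is polynomial in $n$ and uses only pairwise correlations, even for convex hulls.

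This paper gives such a guarantee and shows that its order is optimal. The standing assumptions are compactness and convexity of the feasible set, compactness of the scenario sets, continuity and quasiconvexity of the objectives, and a strictly positive tolerance in the free disposal set. Among laws whose correlation constant is at most an integer $\ell\le m$, the worst-case failure probability of the best decision lies between

$$
\frac1{25}\min\Big\{1,\frac{n^2\ell}{m}\Big\}\qquad\text{and}\qquad 4\min\Big\{1,\frac{n^2\ell}{m}\Big\}.
$$

The upper bound is achieved without knowledge of the joint law. It involves no Lipschitz constant, no diameter and no size of the tolerance.

The paper is organized as follows. Section 2 contains the definitions and tools. In Sect. 3, we construct decisions at which the directions of improvement are balanced. In Sect. 4, we derive the reliability bounds, together with a version for stationary points of smooth nonconvex problems. Section 5 is devoted to lower bounds, and Sect. 6 to concluding remarks.

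## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathbf 1=(1,\dots,1)$ and $t_+=\max\{t,0\}$. The uniform probability measure on the unit sphere $\mathbb S$ of $\mathbb R^n$ is denoted by $\sigma$.

Let $K=\mathbb R^m_+$, $\Omega\subset\mathbb R^n$ and $\Theta=\Theta_1\times\dots\times\Theta_m$. For $\theta\in\Theta$, we consider the problem

$$
(\mathrm{UVOP})\qquad \min_{x\in\Omega}\ \zeta(x,\theta):=\big(\zeta_1(x,\theta_1),\dots,\zeta_m(x,\theta_m)\big)
$$

under the following assumptions.

- $(\mathcal A0)$ $\Omega$ is nonempty, compact and convex, and each $\Theta_k$ is a compact metric space.
- $(\mathcal A1)$ Each $\zeta_k$ is continuous, and $\zeta_k(\cdot,s)$ is quasiconvex for all $s\in\Theta_k$.
- $(\mathcal A2)$ $D$ is a nonempty free disposal set, that is, $D+K=D$, and $D\subseteq d_0+K$ for some $d_0\in\operatorname{int}K$.

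The product form of $\Theta$ does not impose independence. If all objectives depend continuously on one scenario $\omega$ from a compact metric space, one may take $\theta_k=\zeta_k(\cdot,\omega)\in C(\Omega)$. Assumption $(\mathcal A2)$ covers the sets $d_0+K$ used in [1, Sect. 4], in particular $D_\varepsilon:=\varepsilon\mathbf 1+K$ for $\varepsilon>0$.

**Definition 2.1** An element $x\in\Omega$ is called

(a) *Benson efficient in the scenario $\theta$*, written as $x\in\operatorname{BEff}(\theta,D)$, if

$$
\operatorname{clcone}\big(\zeta(\Omega,\theta)-\zeta(x,\theta)+D\big)\cap(-K)=\{0\},
$$

where $\operatorname{clcone}Z$ is the closure of $\{tz:t\ge0,\ z\in Z\}$;

(b) *weakly efficient in the scenario $\theta$*, written as $x\in\operatorname{WEff}(\theta)$, if no $y\in\Omega$ satisfies $\zeta_k(y,\theta_k)<\zeta_k(x,\theta_k)$ for all $k$.

Part (a) is [1, Definition 3.1] with the uncertainty set reduced to the realized scenario. For $D=K$, it is the concept of Benson [5].

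**Lemma 2.1** *Assume that $(\mathcal A0)$–$(\mathcal A2)$ hold, and let $x\in\Omega$.*

(a) *The set $\{\theta:x\in\operatorname{BEff}(\theta,D)\}$ is Borel.*

(b) *$\operatorname{WEff}(\theta)\subseteq\operatorname{BEff}(\theta,D)$ for all $\theta$.*

(c) *If $x\in\operatorname{BEff}(\theta,D_\varepsilon)$, then no $y\in\Omega$ satisfies $\zeta_k(y,\theta_k)<\zeta_k(x,\theta_k)-\varepsilon$ for all $k$.*

*Proof* Set $Z=\zeta(\Omega,\theta)-\zeta(x,\theta)+D$. We claim that $x\in\operatorname{BEff}(\theta,D)$ if and only if, for some positive integer $N$,

$$
\min_k z_k+N\max_k z_k\ge0\quad\text{for all }z\in Z. \tag{1}
$$

The inequality in (1) defines a closed cone that meets $-K$ only at zero, so (1) is sufficient. If (1) fails for every $N$, then after scaling we obtain points $z^N\in\operatorname{cone}Z$ with $\min_kz^N_k=-1$ and $\max_kz^N_k<1/N$. Any cluster point is a nonzero element of $\operatorname{clcone}Z\cap(-K)$. This proves the claim.

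For fixed $N$, condition (1) is closed in $\theta$, which gives (a). If $x\in\operatorname{WEff}(\theta)$, then $\max_kz_k\ge\min_k(d_0)_k>0$ on $Z$, while $\min_kz_k$ is bounded below on $Z$. Hence (1) holds for large $N$, which gives (b). Finally, a point $y$ as in (c) would yield an element of $Z\cap(-\operatorname{int}K)$. □

**Definition 2.2** The *correlation constant* $\Lambda(P)$ of a Borel probability measure $P$ on $\Theta$ is the smallest $\Lambda\ge1$ such that

$$
\operatorname{Var}_P\Big(\sum_{k=1}^m h_k(\theta_k)\Big)\le\Lambda\sum_{k=1}^m\operatorname{Var}_P\big(h_k(\theta_k)\big) \tag{2}
$$

for all bounded Borel functions $h_k:\Theta_k\to\mathbb R$.

**Remark 2.1** The constant $\Lambda(P)$ depends only on the laws of the pairs $(\theta_k,\theta_l)$. Let $\rho_{kl}$ be the largest correlation between a function of $\theta_k$ and a function of $\theta_l$, with $\rho_{kk}=1$. The inequality $2ab\le a^2+b^2$ gives

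$$
\Lambda(P)\le\max_k\sum_l\rho_{kl}\le m .
$$

In particular, $\Lambda(P)=1$ under pairwise independence. More generally, $\Lambda(P)\le\ell$ if each $\theta_k$ is independent of each of the others with at most $\ell-1$ exceptions.

The next lemma is a form of the normalization of Tyler [20] and Forster [9]. We include a proof because we need continuous dependence on the measure.

**Lemma 2.2** *Let $C\ge1$. For every probability measure $\nu\le C\sigma$ on $\mathbb S$, there is a unique symmetric positive definite matrix $A=A(\nu)$ with $\det A=1$ and*

$$
\int\frac{(Av)(Av)^T}{|Av|^2}\,d\nu(v)=\frac1nI. \tag{3}
$$

*On this class of measures, $A(\nu)$ is continuous with respect to weak convergence.*

*Proof* The case $n=1$ is trivial, so let $n\ge2$. On the matrices of determinant one, consider $J(A)=\int\log|Av|\,d\nu$. By polar decomposition, it suffices to minimize $J$ over the positive definite ones. If $e$ is a unit eigenvector for the largest eigenvalue $\|A\|$, then $|Av|\ge\|A\|\,|\langle e,v\rangle|$. Hence

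$$
J(A)\ge\log\|A\|-Cc_n,\qquad c_n:=-\int\log|v_1|\,d\sigma<\infty .
$$

Since $J(I)=0$, there is a minimizer $A$, and $\|A\|\le\exp(Cc_n)$. Differentiating $J(\exp(tH)A)$ at $t=0$ for all symmetric $H$ of trace zero shows that the left side of (3) is a multiple of $I$. Its trace is one, so (3) holds.

Let $A'$ be another solution. Write $A'A^{-1}=OB$, with $O$ orthogonal and $B$ positive definite, and put $w=Av/|Av|$. Both $w$ and $Bw/|Bw|$ have second moment matrix $I/n$. If $e$ is a unit eigenvector for the largest eigenvalue of $B$, then

$$
\frac{\langle e,Bw\rangle^2}{|Bw|^2}\ge\langle e,w\rangle^2 .
$$

Proper subspaces are $\nu$-null, so this inequality is strict almost everywhere unless $B$ is a multiple of $I$. Both sides have mean $1/n$ and $\det B=1$. Thus $B=I$, and consequently $A'=A$.

Finally, let $\nu_j\to\nu$ weakly. The matrices $A(\nu_j)$ lie in a compact set of positive definite matrices, and every cluster point satisfies (3) for $\nu$. Uniqueness gives $A(\nu_j)\to A(\nu)$. □

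We also use the standard symmetrization inequality combined with the one-sided contraction principle for random signs.

**Lemma 2.3** [18, Sect. 6.1 and the proof of Theorem 4.12] *Let $W_1,\dots,W_m$ be independent bounded random vectors in $\mathbb R^n$, and let $r_1,\dots,r_m$ be independent uniform signs, independent of these vectors. Let $T\subset\mathbb R^n$ be compact with $0\in T$. If $\varphi$ is $1$-Lipschitz with $\varphi(0)=0$, and $\Phi$ is convex and nondecreasing, then*

$$
\mathbb E\,\Phi\Big(\sup_{u\in T}\frac1m\sum_k\big(\mathbb E\varphi(\langle u,W_k\rangle)-\varphi(\langle u,W_k\rangle)\big)\Big)
\le\mathbb E\,\Phi\Big(2\sup_{u\in T}\frac1m\sum_kr_k\langle u,W_k\rangle\Big).
$$

## 3 Existence of Balanced Decisions

It is convenient to work with comparison functions $g_k:\Omega\times\Omega\times\Theta_k\to\mathbb R$ that satisfy the following assumption.

- $(\mathcal A3)$ Each $g_k$ is continuous, $g_k(x,\cdot,s)$ is quasiconvex, and $g_k(x,x,s)=0$ for all $x$ and $s$.

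The solution set of the corresponding vector equilibrium problem is

$$
\operatorname{Sol}(\theta):=\Big\{x\in\Omega:\ \max_kg_k(x,y,\theta_k)\ge0\ \text{ for all }y\in\Omega\Big\}.
$$

Under $(\mathcal A1)$, the functions $g_k(x,y,s)=\zeta_k(y,s)-\zeta_k(x,s)$ satisfy $(\mathcal A3)$ and give $\operatorname{Sol}(\theta)=\operatorname{WEff}(\theta)$. For $\varepsilon>0$, we define the closed set

$$
F_\varepsilon(x):=\Big\{\theta\in\Theta:\ \min_{y\in\Omega}\max_kg_k(x,y,\theta_k)\le-\varepsilon\Big\}.
$$

The following result attaches random directions to the objectives. It chooses the decision and a linear change of coordinates so that these directions are centered and isotropic. For the directions from a point to a data set, these two conditions define the median of Hettmansperger and Randles [14].

**Theorem 3.1** *Assume that $(\mathcal A0)$ and $(\mathcal A3)$ hold. Let $\mu_k$ be Borel probability measures on $\Theta_k$, and let $\varepsilon>0$. Then there exist $x_\varepsilon\in\Omega$ and probability measures $q_k(s)$ on $\mathbb S$, weakly continuous in $s\in\Theta_k$, with the following properties.*

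(a) *The measure $\nu=\frac1m\sum_k\int q_k(s)\,d\mu_k(s)$ satisfies*

$$
\int w\,d\nu(w)=0,\qquad\int ww^T\,d\nu(w)=\frac1nI. \tag{4}
$$

(b) *For every $\theta\in F_\varepsilon(x_\varepsilon)$, there is $u\in\mathbb S$ such that all the measures $q_1(\theta_1),\dots,q_m(\theta_m)$ are concentrated on $\{w:\langle u,w\rangle>0\}$.*

*Proof* Let $\mathbb B$ be a closed ball with center zero and radius $R$ whose interior contains $\Omega$. Let $\pi$ be the metric projection onto $\Omega$.

*Step 1: Admissible directions.* For $(x,s)\in\mathbb B\times\Theta_k$, set

$$
L_k(x,s):=\{y\in\Omega:\ g_k(\pi(x),y,s)\le-\varepsilon\}.
$$

This set is compact, convex and possibly empty. It does not contain $x$, since it is a subset of $\Omega$ and $g_k(x,x,s)=0$ for $x\in\Omega$. We call $v\in\mathbb S$ *admissible at $(x,s)$* if

- $\langle v,y-x\rangle>0$ for all $y\in L_k(x,s)$, and
- $\langle v,x\rangle<0$ in the case $|x|=R$.

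An admissible vector always exists. For $|x|=R$, take $v=-x/R$. For $|x|<R$, use strict separation, or any $v$ if $L_k(x,s)$ is empty.

By the continuity of $g_k$ and the compactness of $\Omega$, the set of triples $(x,s,v)$ that are not admissible is closed. We can therefore cover $\mathbb B\times\Theta_k$ by finitely many open sets $U_{ki}$, and choose nonempty open sets $V_{ki}\subseteq\mathbb S$, such that every $v\in V_{ki}$ is admissible at every point of $U_{ki}$. With a continuous partition of unity $(\chi_{ki})_i$ subordinate to this cover, put

$$
\kappa_k(x,s):=\sum_i\chi_{ki}(x,s)\,\frac{\sigma(\,\cdot\cap V_{ki})}{\sigma(V_{ki})}.
$$

These probability measures are concentrated on admissible vectors and depend continuously on $(x,s)$. They are all bounded by $C\sigma$ for one constant $C$.

*Step 2: Balancing.* For $x\in\mathbb B$, define

$$
\nu_x:=\frac1m\sum_k\int\kappa_k(x,s)\,d\mu_k(s),\qquad
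b(x):=\int\frac{v}{|A(\nu_x)v|}\,d\nu_x(v).
$$

By Lemma 2.2, the map $b$ is continuous. Admissibility gives $\langle b(x),x\rangle<0$ for $|x|=R$. If $b$ had no zero, then $x\mapsto Rb(x)/|b(x)|$ would be a continuous self-map of $\mathbb B$ without a fixed point, contrary to Brouwer's theorem. Hence $b(\bar x)=0$ for some $\bar x\in\mathbb B$.

*Step 3: Conclusion.* Set $x_\varepsilon=\pi(\bar x)$ and $A=A(\nu_{\bar x})$. Let $q_k(s)$ be the image of $\kappa_k(\bar x,s)$ under $v\mapsto Av/|Av|$. The mean of $\nu$ is $Ab(\bar x)=0$, and its second moment matrix is given by (3). This proves (a).

If $\theta\in F_\varepsilon(x_\varepsilon)$, then some $y$ belongs to all the sets $L_k(\bar x,\theta_k)$, and $y\ne\bar x$. Since $A$ is symmetric, every $v$ admissible at $(\bar x,\theta_k)$ satisfies

$$
\langle A^{-1}(y-\bar x),Av\rangle=\langle y-\bar x,v\rangle>0 .
$$

Thus (b) holds with the unit vector in the direction of $A^{-1}(y-\bar x)$. □

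## 4 Reliability Bounds for Benson Efficient Solutions

Let $\mathcal P(\mu_1,\dots,\mu_m)$ be the set of all Borel probability measures on $\Theta$ with marginals $\mu_1,\dots,\mu_m$. In the next two lemmas, we keep the assumptions and the notation of Theorem 3.1.

The first lemma shows that every possible competitor is detected by the same two averages, a vector and a matrix. This is why pairwise information suffices.

**Lemma 4.1** *For every $P\in\mathcal P(\mu_1,\dots,\mu_m)$,*

$$
P\big(F_\varepsilon(x_\varepsilon)\big)\le(2n-1)^2\,\frac{\Lambda(P)}m .
$$

*Proof* Put $c=\sqrt{1-1/n}$, so that $\|ww^T-I/n\|_F=c$ for all $w\in\mathbb S$. Define

$$
a(\theta):=\frac1m\sum_k\int w\,dq_k(\theta_k),\qquad
Q(\theta):=\frac1m\sum_k\int\Big(ww^T-\frac1nI\Big)\,dq_k(\theta_k).
$$

By (4), both have mean zero under $P$. Each integral in $a$ has norm at most $1$, and each integral in $Q$ has Frobenius norm at most $c$. Applying (2) to each coordinate and summing, we obtain

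$$
\mathbb E_P|a|^2\le\frac{\Lambda(P)}m,\qquad\mathbb E_P\|Q\|_F^2\le c^2\,\frac{\Lambda(P)}m. \tag{5}
$$

Let $\theta\in F_\varepsilon(x_\varepsilon)$, and take $u$ from Theorem 3.1(b). For every $k$, we have $0<\langle u,w\rangle\le1$ for $q_k(\theta_k)$-almost all $w$, and hence $\langle u,w\rangle\ge\langle u,w\rangle^2$. Averaging gives

$$
\langle u,a(\theta)\rangle\ge\frac1n+\langle Q(\theta)u,u\rangle .
$$

Because $Q(\theta)$ has trace zero,

$$
\langle Q(\theta)u,u\rangle=\operatorname{tr}\big(Q(\theta)(uu^T-I/n)\big)\ge-c\|Q(\theta)\|_F .
$$

Consequently,

$$
|a(\theta)|+c\|Q(\theta)\|_F\ge\frac1n\quad\text{for all }\theta\in F_\varepsilon(x_\varepsilon). \tag{6}
$$

By (5) and Minkowski's inequality, the left side of (6) has second moment at most $(1+c^2)^2\Lambda(P)/m$. Since $n(1+c^2)=2n-1$, Markov's inequality completes the proof. □

For mutually independent objectives, the bound improves exponentially. The use of isotropy together with contraction follows the approach to $L_1$ sampling of Talagrand [19] and Cohen and Peng [7].

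**Lemma 4.2** *If $P=\mu_1\otimes\dots\otimes\mu_m$, then*

$$
P\big(F_\varepsilon(x_\varepsilon)\big)\le74\,\frac{n^2}m\exp\Big(-\frac m{52n}\Big).
$$

*Proof* Take independent pairs $(\theta_k,W_k)$ such that $\theta_k$ has law $\mu_k$ and $W_k$ has conditional law $q_k(\theta_k)$. The average of the laws of the $W_k$ is $\nu$. Set

$$
\|u\|_\nu:=\int|\langle u,w\rangle|\,d\nu(w),\qquad T:=\{u:\|u\|_\nu\le1\}.
$$

By (4), $|u|\,\|u\|_\nu\ge\int\langle u,w\rangle^2d\nu=|u|^2/n$. Thus $T$ is compact and $|u|\le n$ on $T$.

Let $\varphi(t)=(-t)_+$. Since $\nu$ is centered, $\frac1m\sum_k\mathbb E\varphi(\langle u,W_k\rangle)=\|u\|_\nu/2$. Define

$$
Y:=\sup_{u\in T}\frac1m\sum_k\big(\mathbb E\varphi(\langle u,W_k\rangle)-\varphi(\langle u,W_k\rangle)\big).
$$

Rescaling the vector of Theorem 3.1(b) so that $\|u\|_\nu=1$ shows that $Y\ge1/2$ almost surely on the event $\theta\in F_\varepsilon(x_\varepsilon)$.

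Next, let $G=\frac1m\sum_kr_kW_k$ and $\psi(w)=n\langle w,G\rangle$. For $u\in T$, identity (4) gives

$$
\langle u,G\rangle=\int\langle u,w\rangle\psi(w)\,d\nu(w)\le\frac15+n\int\Big(|\psi(w)|-\frac15\Big)_+d\nu(w).
$$

Applying Lemma 2.3 with $\Phi(t)=(t-2/5)_+$, we get

$$
\frac1{10}P\big(F_\varepsilon(x_\varepsilon)\big)\le\mathbb E\,\Phi(Y)\le2n\int\mathbb E\Big(|\psi(w)|-\frac15\Big)_+d\nu(w). \tag{7}
$$

Fix $w\in\mathbb S$, and put $t_k=\langle w,W_k\rangle$ and $\lambda=m/(5n)$. Then $|t_k|\le1$, $\sum_k\mathbb Et_k^2=m/n$ and $\lambda\psi(w)=\frac15\sum_kr_kt_k$. For $|t|\le1$, we have

$$
\cosh(t/5)\le1+t^2\big(\cosh(1/5)-1\big)\le1+t^2/49 .
$$

Independence now yields $\mathbb E\exp(\pm\lambda\psi(w))\le\exp(m/(49n))$. Since $t_+\le\exp(\lambda t)/(e\lambda)$ for all real $t$,

$$
\mathbb E\Big(|\psi(w)|-\frac15\Big)_+\le\frac{10n}{em}\exp\Big(-\frac m{25n}+\frac m{49n}\Big)\le\frac{10n}{em}\exp\Big(-\frac m{52n}\Big).
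$$

Substituting into (7) and using $200/e<74$ proves the lemma. □

We now remove the auxiliary tolerance $\varepsilon$.

**Theorem 4.1** *Assume that $(\mathcal A0)$ and $(\mathcal A3)$ hold, and let $\mu_1,\dots,\mu_m$ be given. Then there exists $x_0\in\Omega$ such that*

$$
P\{\theta:x_0\notin\operatorname{Sol}(\theta)\}\le(2n-1)^2\,\frac{\Lambda(P)}m\quad\text{for all }P\in\mathcal P(\mu_1,\dots,\mu_m), \tag{8}
$$

*and*

$$
P\{\theta:x_0\notin\operatorname{Sol}(\theta)\}\le74\,\frac{n^2}m\exp\Big(-\frac m{52n}\Big)\quad\text{for }P=\mu_1\otimes\dots\otimes\mu_m. \tag{9}
$$

*Proof* By compactness, there is a sequence $\varepsilon_j\downarrow0$ such that the points $x_{\varepsilon_j}$ of Theorem 3.1 converge to some $x_0\in\Omega$. This choice does not involve $P$.

The set of $\theta$ with $x_0\notin\operatorname{Sol}(\theta)$ is open. For each such $\theta$, there is $y\in\Omega$ with $\max_kg_k(x_0,y,\theta_k)<0$. By continuity, $\theta\in F_{\varepsilon_j}(x_{\varepsilon_j})$ for all large $j$. Fatou's lemma gives

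$$
P\{\theta:x_0\notin\operatorname{Sol}(\theta)\}\le\liminf_{j\to\infty}P\big(F_{\varepsilon_j}(x_{\varepsilon_j})\big),
$$

and Lemmas 4.1 and 4.2 yield (8) and (9). □

Our main existence result for (UVOP) follows.

**Theorem 4.2** *Assume that $(\mathcal A0)$ and $(\mathcal A1)$ hold, and let $\mu_1,\dots,\mu_m$ be given. Then there exists $x_0\in\Omega$ such that, for every $D$ satisfying $(\mathcal A2)$ and every $P\in\mathcal P(\mu_1,\dots,\mu_m)$,*

$$
P\{\theta:x_0\in\operatorname{BEff}(\theta,D)\}\ \ge\ P\{\theta:x_0\in\operatorname{WEff}(\theta)\}\ \ge\ 1-(2n-1)^2\,\frac{\Lambda(P)}m .
$$

*For the product law, both probabilities are also at least $1-74\frac{n^2}m\exp\big(-\frac m{52n}\big)$.*

*Proof* Apply Theorem 4.1 to $g_k(x,y,s)=\zeta_k(y,s)-\zeta_k(x,s)$, and use Lemma 2.1(a) and (b). □

Without quasiconvexity, the same bounds hold for the first-order optimality condition. Recall that $x$ is *Pareto stationary* in the scenario $\theta$ if no $y\in\Omega$ satisfies $\langle\nabla_x\zeta_k(x,\theta_k),y-x\rangle<0$ for all $k$.

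**Corollary 4.1** *Assume that $(\mathcal A0)$ holds and that each gradient $\nabla_x\zeta_k$ exists and is continuous on $\Omega\times\Theta_k$. For given marginals, there exists $x_0\in\Omega$ whose probability of not being Pareto stationary satisfies the bounds in (8) and (9).*

*Proof* Apply Theorem 4.1 to $g_k(x,y,s)=\langle\nabla_x\zeta_k(x,s),y-x\rangle$. □

The following example connects Theorem 4.2 with the results on convex hulls mentioned in Sect. 1.

**Example 4.1** A facility is to be placed in a closed ball $\Omega\subset\mathbb R^n$ for $m$ customers with random positions $\theta_k\in\Omega$. Let $\zeta_k(x,\theta_k)=|x-\theta_k|^2$. A point outside $\operatorname{conv}\{\theta_1,\dots,\theta_m\}$ is strictly dominated by its projection onto this set. Hence there is a site $x_0$, depending only on the individual laws of the customers, such that

$$
P\big\{x_0\notin\operatorname{conv}\{\theta_1,\dots,\theta_m\}\big\}\le(2n-1)^2\Lambda(P)/m .
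$$

In particular, $2(2n-1)^2$ pairwise independent points suffice for probability $1/2$. This is the order obtained from [13] for independent and identically distributed points.

**Remark 4.1** (a) Theorem 4.2 is false for $D=K$. Let $\Omega=[0,1]$, let $\zeta_1(x,\theta_1)=(x-\theta_1)^2$ with $\theta_1$ uniform on $[0,1]$, and let all the other objectives be zero. Then $\operatorname{BEff}(\theta,K)=\{\theta_1\}$, so every decision is efficient with probability zero.

(b) Suppose that the objectives are strictly convex. If $y\ne x$ is at least as good as $x$ in every objective, then $(x+y)/2$ is strictly better than $x$ in every objective. Hence the bounds of Theorem 4.2 also hold for exact Pareto efficiency.

## 5 Sharpness of the Reliability Bounds

In this section, we show that one convex piecewise linear problem matches the orders obtained above. It is a max-plus analogue of the point configuration of Bukh, Matoušek and Nivasch [6]. Let

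$$
\Omega=\Big\{x=(x_0,\dots,x_n):\ \sum_{j=0}^nx_j=0,\ |x_j|\le n\text{ for all }j\Big\},
$$

regarded as a subset of an $n$-dimensional space, and set

$$
\Theta_k=[0,1],\qquad\zeta_k(x,s)=\max_{0\le j\le n}(x_j+js). \tag{10}
$$

Assumptions $(\mathcal A0)$ and $(\mathcal A1)$ are satisfied.

**Lemma 5.1** *For every $x\in\Omega$, there are points $0=a_0\le a_1\le\dots\le a_{n+1}=1$ with the following property. Let $E_x$ be the event that each of the $n+1$ open intervals $(a_j,a_{j+1})$ contains some $\theta_k$. Then, for every $\varepsilon>0$ and every law $P$ with uniform marginals,*

$$
P\{\theta:x\in\operatorname{BEff}(\theta,D_\varepsilon)\}\le P(E_x)+2(n+2)^2m\varepsilon .
$$

*Proof* The function $h(s)=\max_j(x_j+js)$ is convex and piecewise linear, with slopes in $\{0,\dots,n\}$. Choose the points $a_j$ so that its slope is $j$ on the possibly empty interval $(a_j,a_{j+1})$.

The function $h_j(s)=h(s)-x_j-js$ is nonnegative. Its slope is at most $-1$ on $(0,a_j)$ and at least $1$ on $(a_{j+1},1)$. Therefore,

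$$
h_j(s)\ge\operatorname{dist}\big(s,[a_j,a_{j+1}]\big)\quad\text{for all }s\in[0,1]. \tag{11}
$$

Let $x\in\operatorname{BEff}(\theta,D_\varepsilon)$, and define

$$
y_j:=\min_k\big(h(\theta_k)-j\theta_k\big)=x_j+\min_kh_j(\theta_k),\qquad\bar y:=\frac1{n+1}\sum_{j=0}^ny_j .
$$

Since $|y_{j+1}-y_j|\le1$, the point $y-\bar y\mathbf 1$ belongs to $\Omega$. Moreover,

$$
\zeta_k(y-\bar y\mathbf 1,\theta_k)\le\zeta_k(x,\theta_k)-\bar y\quad\text{for all }k .
$$

Lemma 2.1(c) gives $\bar y\le\varepsilon$, that is, $\sum_j\min_kh_j(\theta_k)\le(n+1)\varepsilon$.

By (11), every interval $[a_j,a_{j+1}]$ is within distance $(n+1)\varepsilon$ of some $\theta_k$. Thus either $E_x$ occurs, or some $\theta_k$ is within distance $(n+1)\varepsilon$ of one of the $n+2$ points $a_j$. The latter event has probability at most $2(n+1)(n+2)m\varepsilon$. □

We need a single pairwise independent law for which $P(E_x)$ is small for all $x$ at once. Such a law has to leave gaps at every scale.

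**Lemma 5.2** *Let $M$ be a power of two, possibly $1$. There exist pairwise independent random variables $\xi_1,\dots,\xi_M$, uniform on $[0,1]$, such that for all $0\le a_0\le\dots\le a_{n+1}\le1$,*

$$
\mathbb P\{\text{each }(a_j,a_{j+1})\text{ contains some }\xi_i\}\le\exp\Big(-\frac{n(n+4)}{12M}\Big).
$$

*Proof* *Step 1: Construction.* We generate the binary digits of the $\xi_i$ successively. At each stage, the indices whose previous digits agree form a group. Independently for each group, of size $N$ say, we assign the next digit as follows:

- with probability $1/(2N)$, all its indices receive $0$;
- with probability $1/(2N)$, all its indices receive $1$;
- with probability $1-1/N$, a uniformly chosen half receives $0$ and the other half receives $1$.

All group sizes are powers of two, so the rule is well defined. Two indices in the same group receive equal digits with probability

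$$
\frac1N+\Big(1-\frac1N\Big)\frac{N/2-1}{N-1}=\frac12 .
$$

The rule is also invariant under exchanging $0$ and $1$. Hence, given the past, the next digits of any two distinct indices are independent and uniform, whether or not these indices are in the same group. It follows that the $\xi_i$ are uniform and pairwise independent.

*Step 2: An inductive estimate.* We may assume that the points $a_j$ are distinct, since otherwise the probability is zero. We call them cuts. We take dyadic intervals half-open, except that the last interval of each level contains $1$. Almost surely, the groups at a given stage are the nonempty sets of indices whose points lie in the same dyadic interval of that level.

Let a dyadic interval $J$ contain $j\ge2$ cuts. Condition on the construction up to the level of $J$, and suppose that $J$ has $N\ge1$ indices. Let $p$ be the conditional probability that all the $j-1$ gaps between the cuts in $J$ are occupied. We claim that

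$$
p\le\exp\Big(-\frac{j^2-4}{12N}\Big). \tag{12}
$$

We argue by induction from fine levels to coarse ones. At sufficiently fine levels, no interval contains two cuts and there is nothing to prove. The claim is trivial if $j=2$, and $p=0$ if $N<j-1$. So assume that $3\le j\le N+1$, which implies $N\ge2$. Let the halves of $J$ contain $j_1\ge j_2$ cuts. Then $j_1\ge2$.

If $j_2\ge2$, both halves must receive indices, so the group must split evenly. The two halves then evolve independently. The induction hypothesis and $2(j_1^2+j_2^2)\ge j^2$ give

$$
p\le\Big(1-\frac1N\Big)\exp\Big(-\frac{j_1^2+j_2^2-8}{6N}\Big)\le\exp\Big(-\frac{12+j^2-16}{12N}\Big),
$$

which is (12).

If $j_2\le1$, we consider only the half with $j_1$ cuts. It receives $N$, $N/2$ or $0$ indices. With $\alpha=(j_1^2-4)/(12N)$, the induction hypothesis gives

$$
p\le\frac{e^{-\alpha}}{2N}+\Big(1-\frac1N\Big)e^{-2\alpha}\le e^{-\alpha}(1-\beta)\le e^{-\alpha-\beta},
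\qquad\beta:=\frac1{2N}+\frac{1-e^{-\alpha}}2 .
$$

For $j_2=0$, this proves (12). For $j_2=1$, it remains to check that $\beta\ge(2j-1)/(12N)$. If $\alpha\ge1$, then $\beta>1/4\ge(2j-1)/(12N)$, because $j\le N+1$. If $\alpha<1$, then $1-e^{-\alpha}\ge\alpha/2$, and so

$$
\beta-\frac{2j-1}{12N}\ge\frac{24+(j-1)^2-4-4(2j-1)}{48N}=\frac{(j-5)^2}{48N}\ge0 .
$$

Thus (12) holds. Taking $J=[0,1]$, $j=n+2$ and $N=M$ completes the proof. □

**Theorem 5.1** *Consider the problem (10), and let $\varepsilon>0$.*

(a) *For every integer $\ell$ with $1\le\ell\le m$, there is a law $P$ with uniform marginals and $\Lambda(P)\le\ell$, not depending on $\varepsilon$, such that for all $x\in\Omega$,*

$$
P\{\theta:x\in\operatorname{BEff}(\theta,D_\varepsilon)\}\le\exp\Big(-\frac{n(n+4)\ell}{24m}\Big)+2(n+2)^2m\varepsilon .
$$

*For $\ell=1$, the coordinates of $\theta$ are pairwise independent under $P$.*

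(b) *If $P$ is the uniform law on $[0,1]^m$, then for all $x\in\Omega$,*

$$
P\{\theta:x\in\operatorname{BEff}(\theta,D_\varepsilon)\}\le\exp\big(-(n+1)e^{-m/n}\big)+2(n+2)^2m\varepsilon .
$$

*Proof* (a) Let $M$ be the smallest power of two with $M\ge m/\ell$, so that $M<2m/\ell$. With the variables of Lemma 5.2, set $\theta_k=\xi_{\lceil k/\ell\rceil}$. The coordinates form pairwise independent blocks of size at most $\ell$, and hence $\Lambda(P)\le\ell$ by Remark 2.1. The estimate follows from Lemmas 5.1 and 5.2.

(b) Put $p_j=a_{j+1}-a_j$. The numbers of points $\theta_k$ in the intervals $(a_j,a_{j+1})$ have a multinomial law. This law is negatively associated [8, 16], which implies that the probability that all counts are positive is at most the product of the individual probabilities. Using also the convexity of $p\mapsto(1-p)^m$, we get

$$
P(E_x)\le\prod_{j=0}^n\big(1-(1-p_j)^m\big)\le\exp\Big(-\sum_{j=0}^n(1-p_j)^m\Big)\le\exp\Big(-(n+1)\Big(\frac n{n+1}\Big)^m\Big).
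$$

Since $n/(n+1)\ge e^{-1/n}$, Lemma 5.1 gives the conclusion. □

To combine the upper and lower bounds, we define the worst-case risk

$$
\mathcal R(n,m,\ell):=\sup\ \inf_{x\in\Omega}P\{\theta:x\notin\operatorname{BEff}(\theta,D)\}.
$$

The supremum is over all data with $n$ variables and $m$ objectives that satisfy $(\mathcal A0)$–$(\mathcal A2)$, and over all laws with $\Lambda(P)\le\ell$. We define $\mathcal R_{\mathrm{ind}}(n,m)$ in the same way, using product laws only. In both definitions, the decision may depend on the whole law $P$.

**Corollary 5.1** *For all positive integers $n$, $m$ and $\ell\le m$,*

$$
\frac1{25}\min\Big\{1,\frac{n^2\ell}m\Big\}\le\mathcal R(n,m,\ell)\le4\min\Big\{1,\frac{n^2\ell}m\Big\},
$$

*and*

$$
1-\exp\big(-(n+1)e^{-m/n}\big)\le\mathcal R_{\mathrm{ind}}(n,m)\le74\,\frac{n^2}m\exp\Big(-\frac m{52n}\Big).
$$

*Proof* The upper bounds follow from Theorem 4.2. For the lower bounds, let $\varepsilon\downarrow0$ in Theorem 5.1, and use $1-e^{-t/24}\ge\min\{1,t\}/25$ for $t\ge0$. □

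**Remark 5.1** Fix $\delta\in(0,1)$, and put $c_\delta=-\log(1-\delta)$. The following conditions on $m$ concern the guarantee of a failure probability at most $\delta$ for all problems satisfying $(\mathcal A0)$–$(\mathcal A2)$.

| Dependence | Necessary | Sufficient |
|---|---|---|
| $\Lambda(P)\le\ell$ | $m\ge n^2\ell/(24c_\delta)$ | $m\ge(2n-1)^2\ell/\delta$ |
| Pairwise independence | $m\ge n^2/(24c_\delta)$ | $m\ge(2n-1)^2/\delta$ |
| Mutual independence | $m\ge n\log\big((n+1)/c_\delta\big)$ | $m\ge74n\log(en/\delta)$ |

The sufficient conditions are met by a decision chosen from the marginals alone. The necessary conditions apply even when the joint law is known.

## 6 Conclusions

We considered uncertain problems with continuous quasiconvex objectives, a compact convex feasible set, compact scenario sets and a strictly positive tolerance. We proved that one decision, chosen from the marginal laws, is Benson efficient in the realized scenario except with probability $O(n^2\Lambda/m)$. Knowledge of the joint law improves this worst-case guarantee by at most an absolute factor. Mutual independence lowers the required number of objectives from order $n^2$ to order $n\log n$.

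We have determined these orders but not the optimal constants. Moreover, the decision is obtained from a fixed point argument, and we have not shown that it can be computed efficiently or selected continuously in the data. The latter question would connect the present results with the stability theory of [1].
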